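# The Marcus–Roth Bound for Primitive Constrained Systems Is Tight up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal rate $R(\delta)$ of codes with relative Hamming distance $\delta$ in a constrained system that has positive capacity and a primitive graph presentation. We show that the Gilbert–Varshamov-type bound of Marcus and Roth, optimized over all Markov chains on the presentation, determines $R(\delta)$ up to a logarithmic factor. Specifically, if $\delta_*$ is the distance at which the rate vanishes, there is a computable rational number $\alpha\in[2,3]$ such that
$$c\,\epsilon^{\alpha}\le R(\delta_*-\epsilon)\le C\,\epsilon^{\alpha}\log(1/\epsilon)$$
for small $\epsilon$, with constants depending on the presentation. The unconstrained space has $\alpha=2$. In contrast, the $(d,k)$-runlength constraint with $k>d$ has $\alpha=5/2$ when $d=1$ and $\alpha=3$ when $d\ge2$. Infinitely many exponents occur, and the three largest are $3$, $5/2$ and $9/4$.

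## I. Introduction

Recording, DNA storage and energy-harvesting systems need codewords that both obey a local constraint and lie far apart (see [1] for background). The basic question is how large a rate is compatible with the two requirements.

Most known answers are lower bounds. Kolesnik and Krachkovsky [2] extended the *Gilbert–Varshamov (GV) bound* to constrained systems, and Gu and Fuja [3] sharpened the counting argument. Marcus and Roth [4] improved the rate by prescribing the frequencies with which codewords use the edges of a graph presentation. Goyal and Kiah [5] gave numerical procedures for evaluating the GV bound and a one-parameter version of the *Marcus–Roth (MR) bound*. Recently, Mishra *et al.* [6] obtained expurgation bounds for codes with prescribed edge frequencies.

These works leave open how far the bounds are from the truth. For unconstrained binary codes of relative distance $1/2-\epsilon$, the GV bound has order $\epsilon^2$, and the upper bound of McEliece *et al.* [10] has order $\epsilon^2\log(1/\epsilon)$. The recent improvements of the latter do not change this order (see [11], [12]).

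For constrained systems, there are combinatorial, sphere-packing and linear programming upper bounds [7]–[9]. To the best of our knowledge, none was known to match the MR bound in this sense. For runlength-limited codes, for example, the constant-weight bound of [10] gives $O(\epsilon^2\log(1/\epsilon))$ at distance $\epsilon$ below the zero-rate threshold. We show that this is the wrong power of $\epsilon$ whenever $d\ge1$.

In this paper, we find the right power for every primitive system of positive capacity and show that the MR bound attains it.

The mechanism is as follows. In the $(1,\infty)$-runlength system, a typical word in a code of distance $1/2-\epsilon$ must follow the pattern $0101\cdots$ and change phase at only an $O(\sqrt\epsilon)$ fraction of its positions. Its effective length is therefore $n\sqrt\epsilon$, which suggests the rate $\epsilon^{5/2}$. A general system may have many such slowly varying features, on different time scales. We measure them all with one isoperimetric quantity $K$ of the edge frequencies. We then show that a large $K$ limits the size of *every* code with those frequencies, while a small $K$ makes the MR bound large.

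## II. Preliminaries

Let $\Sigma$ be a finite alphabet and let $\mathcal G=(\mathcal V,\mathcal E,\mathcal L)$ be a finite directed graph with labelling $\mathcal L:\mathcal E\to\Sigma^s$. Parallel edges are allowed, and $\mathcal G$ need not be deterministic. An edge $e$ goes from $e^-$ to $e^+$. The *constrained system* $\mathcal S$ consists of the labels of paths. We write $d(\gamma,\gamma')$ for the relative Hamming distance between the labels of two paths of equal length.

Let $A(N,d;\mathcal S)$ be the largest size of a code in $\mathcal S$ of length $N$ and distance $d$. With natural logarithms, set
$$R(\delta)\triangleq\limsup_{n\to\infty}\frac{\log A(sn,\lfloor\delta sn\rfloor;\mathcal S)}{sn}.$$

Except in Remark 11, **we assume that $\mathcal G$ is primitive (strongly connected and aperiodic) and that $\mathcal S$ has positive capacity.** The letters $c,C$ denote positive constants that depend only on $\mathcal G$ and may change from line to line. The same dependence applies to $O(\cdot)$, $\Theta(\cdot)$ and "small $\epsilon$".

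A *flow*, or stationary Markov chain, is a probability distribution $\mu$ on $\mathcal E$ with
$$\pi_\mu(u)\triangleq\sum_{e^-=u}\mu(e)=\sum_{e^+=u}\mu(e)\qquad\text{for all }u\in\mathcal V.$$
It is *positive* if $\mu_{\min}\triangleq\min_e\mu(e)>0$. Every flow is a nonnegative combination of at most $|\mathcal E|$ simple cycles. We fix one positive flow $\nu$ and write $\mu^{(\epsilon)}\triangleq(1-\epsilon)\mu+\epsilon\nu$.

Let $m=s|\Sigma|$. Let $\phi(e)\in\mathbb R^m$ be $s^{-1/2}$ times the concatenation of the indicator vectors of the $s$ symbols of $\mathcal L(e)$. Then $\phi(e)$ is a nonnegative unit vector and $d(e,e')=1-\langle\phi(e),\phi(e')\rangle$. Define
$$p(\mu)\triangleq\sum_e\mu(e)\phi(e),\qquad \bar\delta(\mu)\triangleq1-\|p(\mu)\|^2,\qquad \delta_*\triangleq\max_\mu\bar\delta(\mu).$$
Thus $\bar\delta(\mu)$ is the mean distance between two independent edges drawn from $\mu$. Since not all labels are equal, $\delta_*\ge\bar\delta(\nu)>0$. By concavity,
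$$\bar\delta(\mu^{(\epsilon)})\ge\bar\delta(\mu)-\epsilon. \tag{1}$$

A flow attaining $\delta_*$ is *optimal*. All optimal flows have the same value $p^*$ of $p(\mu)$, namely the point of least norm in a convex set. Hence $\operatorname{cost}(\mu)\triangleq\langle p^*,p(\mu)-p^*\rangle$ is nonnegative for every flow, and
$$\delta_*-\bar\delta(\mu)=2\operatorname{cost}(\mu)+\|p(\mu)-p^*\|^2. \tag{2}$$
Finally, let $\psi(e)\triangleq\phi(e)-p^*$, so that
$$0<1-\|p^*\|\le\|\psi(e)\|\le\sqrt2. \tag{3}$$

### A. Review of the Marcus–Roth Bound

The entropy $H(\mu)\triangleq-\sum_e\mu(e)\log\big(\mu(e)/\pi_\mu(e^-)\big)$ is continuous and concave. A *coupling* of $\mu$ is a flow $Q$ on the product graph $\mathcal G\times\mathcal G$ whose two edge marginals both equal $\mu$. Put
$$D(Q)\triangleq\sum_{e,e'}Q(e,e')d(e,e'),\qquad I(Q)\triangleq2H(\mu)-H(Q)\ge0,$$
and
$$I_\mu(\delta)\triangleq\min\{I(Q):D(Q)\le\delta\},\qquad R_{\rm MR}(\delta)\triangleq\frac1s\sup_{\mu\text{ positive}}I_\mu(\delta).$$
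The function $I_\mu$ is convex and nonincreasing. The coupling $\mu\otimes\mu$ shows that it vanishes for $\delta\ge\bar\delta(\mu)$.

Suppose that $\mu$ has strongly connected support. Let $\mathcal T_n(\mu)$ be the set of length-$n$ paths whose edge frequencies are within $n^{-1/3}$ of $\mu$. By the standard count of Markov types [22], this set has size $\exp(nH(\mu)+o(n))$. Moreover, at most $\exp(n\max_{D(Q)\le\delta}H(Q)+o(n))$ pairs of its members are within distance $\delta$. So two independent uniform members satisfy
$$\Pr[d(\gamma,\gamma')\le\delta]\le\exp(-nI_\mu(\delta)+o(n)). \tag{4}$$
The GV argument [3] then gives the bound of Marcus and Roth [4], namely $R(\delta)\ge R_{\rm MR}(\delta)$.

For binary labels and $s=1$, the "GV-MR bound" evaluated in [5] prescribes only the frequency of ones. Remark 15 shows that this difference can matter.

### B. Our Contributions

(A) In Section III, we state our main theorem, which determines $R(\delta)$ up to a logarithmic factor and $R_{\rm MR}(\delta)$ up to a constant factor.

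(B) In Sections IV and V, we prove the lower and upper bounds, respectively.

(C) In Section VI, we characterize the systems with exponents $3$ and $5/2$, show that the next largest exponent is $9/4$, and exhibit infinitely many others.

(D) In Section VII, we find the exponents for the three families considered in [5].

## III. Evaluating the Optimal Rate

Let $\ell\triangleq\operatorname{lcm}(1,2,\ldots,|\mathcal V|)$. A *cut* is a nonempty proper subset $B$ of $\mathcal V$. A *tracking* of $B$ is a sequence $B_0,\ldots,B_\ell$ of subsets of $\mathcal V$ with $B_0=B_\ell=B$. An edge $e$ *breaks step $j$* if exactly one of $e^-\in B_j$ and $e^+\in B_{j+1}$ holds. Define the *leakage* and the *bias* of $B$ by
$$b_\mu(B)\triangleq\min_{\text{trackings}}\ \sum_{j=0}^{\ell-1}\mu\{e:e\text{ breaks step }j\},\qquad \psi_\mu(B)\triangleq\sum_{e^-\in B}\mu(e)\psi(e).$$

By primitivity, some path whose length is a multiple of $\ell$ starts in $B$ and ends outside it. So every tracking is broken by some edge. Using also the tracking with $B_1=\cdots=B_{\ell-1}=\emptyset$, we get
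$$\mu_{\min}\le b_\mu(B)\le2\pi_\mu(B),\qquad\|\psi_\mu(B)\|\le\sqrt2\,\pi_\mu(B). \tag{5}$$

For a positive flow $\mu$, set
$$K(\mu)\triangleq\max_{\text{cuts }B}\frac{\|\psi_\mu(B)\|^4}{\pi_\mu(B)\,b_\mu(B)}, \tag{6}$$
with $K(\mu)=0$ if $|\mathcal V|=1$. We call the fraction in (6) the *ratio* of $B$. For $0<\epsilon<1$, our optimization problem is
$$W(\epsilon)\triangleq1+\inf\{K(\mu):\mu\text{ positive},\ \bar\delta(\mu)\ge\delta_*-\epsilon\}. \tag{7}$$

**Theorem 1.** *Let $\mathcal G$ be a primitive presentation of a system of positive capacity. There is a rational $\alpha\in[2,3]$, computable from $\mathcal G$, such that $W(\epsilon)=\Theta(\epsilon^{2-\alpha})$. For all small $\epsilon>0$,*
$$c\,\epsilon^\alpha\le R_{\rm MR}(\delta_*-\epsilon)\le C\epsilon^\alpha\qquad\text{and}\qquad c\,\epsilon^\alpha\le R(\delta_*-\epsilon)\le C\epsilon^\alpha\log\frac1\epsilon.$$

We first note some consequences. By monotonicity, $R(\delta)>0$ exactly when $\delta<\delta_*$. That fact alone needs only the usual Plotkin and GV arguments (compare [13]). The theorem also shows that $\alpha$ depends only on $\mathcal S$. Finally, $R_{\rm MR}$ is bounded below when $\delta$ is bounded away from $\delta_*$, and $R\le\log|\Sigma|$. This gives a statement for all distances.

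**Corollary 2.** *Under the same assumptions, for all $0<\delta<\delta_*$,*
$$R_{\rm MR}(\delta)\le R(\delta)\le C\,R_{\rm MR}(\delta)\log\left(2+\frac1{R_{\rm MR}(\delta)}\right).$$

We do not remove the logarithm. For the unconstrained system, it is the classical gap described in Section I.

**Example 3.** The $(3,2)$-sliding window system, the running example of [5], is presented by a cycle labelled $011$ with a loop labelled $1$ at its initial state. If the loop carries flow $\eta$, then $\bar\delta=\frac49-\frac29\eta(1+\eta)$. So $\delta_*=4/9$. (The estimate $0.426$ in [5] is the value at the numerical cutoff $x=0.01$ used there.)

Take $B$ to be a single state and track it around the cycle. Only the loop breaks this tracking. Together with (5), this gives $K=\Theta(1/\eta)$ as $\eta\to0$. Hence $W(\epsilon)=\Theta(1/\epsilon)$ and $\alpha=3$. ∎

The proof of Theorem 1 has three parts.

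**Lemma 4.** *The function $K$ is convex. Moreover, $W(\epsilon)=\Theta(\epsilon^{-\beta})$ as $\epsilon\to0$ for a computable rational $\beta\in[0,1]$.*

*Proof.* On $a\ge0$ and $u,v>0$, the function $a^4/(uv)=(a^2/\sqrt{uv})^2$ is convex, nondecreasing in $a$ and nonincreasing in $v$. As functions of $\mu$, the quantities $\|\psi_\mu(B)\|$, $\pi_\mu(B)$ and $b_\mu(B)$ are convex, linear and concave, respectively. Hence $K$ is convex.

Applying (1) and (5) to $\mu^{(\epsilon)}$ with $\mu$ optimal gives $1\le W(\epsilon)\le C/\epsilon$. By the Tarski–Seidenberg theorem, $W$ is semialgebraic. A positive semialgebraic function has a Puiseux expansion at $0^+$, so it equals $(a+o(1))\epsilon^{-\beta}$ with $a>0$ and $\beta$ rational [20].

For each rational $\beta$, the statement $W(\epsilon)=\Theta(\epsilon^{-\beta})$ is a first-order sentence over the reals and is therefore decidable. Enumerating the rationals finds $\beta$. ∎

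**Proposition 5.** *For small $\epsilon$, we have $R_{\rm MR}(\delta_*-\epsilon)\ge c\,\epsilon^2/W(\epsilon/4)$.*

**Proposition 6.** *For small $\epsilon$,*
$$R(\delta_*-\epsilon)\le\frac{C\epsilon^2\log(1/\epsilon)}{W(2\epsilon)}\qquad\text{and}\qquad R_{\rm MR}(\delta_*-\epsilon)\le\frac{C\epsilon^2}{W(2\epsilon)}.$$

Theorem 1 follows from these three statements, with $\alpha=2+\beta$.

## IV. The Lower Bound

Fix a positive flow $\mu$ and write $\pi=\pi_\mu$ and $K=K(\mu)$. The transition operator on $L^2(\pi)$ is $(Pg)(u)=\sum_{e^-=u}\mu(e)g(e^+)/\pi(u)$. It satisfies
$$\sum_e\mu(e)\big(g(e^+)-(Pg)(e^-)\big)^2=\|g\|^2-\|Pg\|^2. \tag{8}$$

We use the operator $(P^\ell)^*P^\ell$, as in Fill [17] and Paulin [18], and a level-set decomposition of the kind used for Cheeger inequalities [19]. The spectral gap alone, as in the Bernstein bounds of [6], is not enough for our purpose. We also need to control how strongly each slow mode affects the labels.

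**Lemma 7.** *Let $g\in L^2(\pi)$ have mean zero and norm one, and let $\lambda=1-\|P^\ell g\|^2$. Then*
$$\lambda\ge c\,\mu_{\min}\qquad\text{and}\qquad\Big\|\sum_e\mu(e)g(e^-)\psi(e)\Big\|\le C(K\lambda)^{1/4}.$$

*Proof.* Put $g_j=P^{\ell-j}g$ for $0\le j\le\ell$. By (8),
$$\sum_{j=0}^{\ell-1}\sum_e\mu(e)\big(g_{j+1}(e^+)-g_j(e^-)\big)^2=\lambda. \tag{9}$$

By cycle decomposition, each state $u$ lies on a simple cycle all of whose edges carry flow at least $\pi(u)/|\mathcal E|$. The length of this cycle divides $\ell$. Walking along it for $\ell$ steps and applying Cauchy–Schwarz to (9), we get
$$\pi(u)\big(g_\ell(u)-g_0(u)\big)^2\le\ell|\mathcal E|\lambda.$$
So if we redefine $g_0$ to be $g_\ell=g$, the left side of (9) is still at most $C\lambda$.

List $0$ and all values $g_j(u)$ in increasing order. To each pair $t<t'$ of consecutive values, associate a number $\Delta$ and sets $B_j$ as follows.

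- If $t\ge0$, let $\Delta=t'-t$ and $B_j=\{g_j\ge t'\}$.
- If $t'\le0$, let $\Delta=t-t'$ and $B_j=\{g_j\le t\}$.

With $B=B_0=B_\ell$, we have $g=\sum\Delta\mathbf 1_B$, a sum of at most $\ell|\mathcal V|$ terms. Discard the terms with $B=\emptyset$. The remaining sets are cuts, because $g$ has mean zero.

On $B$ we have $|g|\ge|\Delta|$. If $e$ breaks step $j$, then $|g_{j+1}(e^+)-g_j(e^-)|\ge|\Delta|$. Therefore
$$\Delta^2\pi(B)\le1\qquad\text{and}\qquad\Delta^2b_\mu(B)\le C\lambda.$$
By (5), $1=\|g\|\le\sum|\Delta|\le C\sqrt{\lambda/\mu_{\min}}$, which is the first claim. By (6), each term satisfies $|\Delta|\,\|\psi_\mu(B)\|\le(CK\lambda)^{1/4}$. Summing gives the second claim. ∎

**Lemma 8.** *Every coupling $Q$ of $\mu$ satisfies*
$$\bar\delta(\mu)-D(Q)\le C\sqrt{(1+K)I(Q)}+\frac{C\,I(Q)}{\mu_{\min}}.$$

*Proof.* Write $I=I(Q)$ and let $q$ be the state distribution of $Q$. Define
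$$\xi=\sqrt{\frac{Q}{\mu\otimes\mu}},\qquad h=\sqrt{\frac{q}{\pi\otimes\pi}},\qquad h^\pm(e,e')=h(e^\pm,e'^\pm).$$
Then $\xi,h^-,h^+$ are unit vectors in $L^2(\mu\otimes\mu)$. Expanding the entropies and using $\log x\ge1-1/x$, we have for either sign
$$I=2\sum Q\log(\xi/h^\pm)\ge2-2\langle\xi,h^\pm\rangle=\|\xi-h^\pm\|^2. \tag{10}$$
Hence $\|h^+-h^-\|\le2\sqrt I$.

Let $(X_t)$ be the stationary chain on $\mathcal V^2$ with flow $\mu\otimes\mu$. Conditional expectation is the best predictor in $L^2$, so
$$\|h\|^2-\|(P\otimes P)^\ell h\|^2\le\mathbb E\big(h(X_\ell)-h(X_0)\big)^2\le4\ell^2I.$$

Let $f_0=1,f_1,f_2,\ldots$ be an orthonormal eigenbasis of $(P^\ell)^*P^\ell$, with eigenvalues $1-\lambda_i\in[0,1]$. Write $h=\sum h_{ij}f_i\otimes f_j$. The left side of the last display equals $\sum\big(1-(1-\lambda_i)(1-\lambda_j)\big)h_{ij}^2$. Thus
$$\sum_{i,j}\max(\lambda_i,\lambda_j)\,h_{ij}^2\le4\ell^2I. \tag{11}$$
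By Lemma 7, the function $r=h^--h_{00}$ then satisfies $\|r\|^2\le CI/\mu_{\min}$.

Now put $\chi(e)=\phi(e)-p(\mu)$ and $F(e,e')=\langle\chi(e),\chi(e')\rangle$. Then $|F|\le2$ and $\langle F,1\rangle=0$. Since both marginals of $Q$ are $\mu$, (10) gives
$$\bar\delta(\mu)-D(Q)=\langle F,\xi^2\rangle\le4\sqrt I+\langle F,(h^-)^2\rangle\le4\sqrt I+2|\langle F,r\rangle|+2\|r\|^2.$$

It remains to bound $\langle F,r\rangle$. Let $\chi_i=\sum_e\mu(e)f_i(e^-)\chi(e)$, so that $\chi_0=0$. For $i\ge1$, the function $f_i$ has mean zero, so we may replace $\chi$ by $\psi$ in this sum. Lemma 7 gives $\|\chi_i\|\le C(K\lambda_i)^{1/4}$. By (11),
$$|\langle F,r\rangle|=\Big|\sum_{i,j\ge1}h_{ij}\langle\chi_i,\chi_j\rangle\Big|\le C\sqrt K\sum_{i,j\ge1}|h_{ij}|(\lambda_i\lambda_j)^{1/4}\le C\sqrt{KI}.\qquad∎$$

*Proof of Proposition 5.* Choose a positive flow $\mu_0$ with $\bar\delta(\mu_0)\ge\delta_*-\epsilon/4$ and $1+K(\mu_0)\le2W(\epsilon/4)$. Let $\mu=\mu_0^{(\epsilon/4)}$. By (1) and the convexity of $K$,
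$$\bar\delta(\mu)\ge\delta_*-\epsilon/2,\qquad\mu_{\min}\ge c\epsilon,\qquad1+K(\mu)\le CW(\epsilon/4).$$
If $D(Q)\le\delta_*-\epsilon$, one of the two terms in Lemma 8 is at least $\epsilon/4$. In either case, $I(Q)\ge c\epsilon^2/W(\epsilon/4)$. ∎

## V. The Upper Bound

We equip length-$n$ sequences of scalars or vectors with the inner product $\frac1n\sum_i\langle x_i,y_i\rangle$. To a path $\gamma=(e_1,\ldots,e_n)$ we associate $Z=(\psi(e_1),\ldots,\psi(e_n))$. For any two edges,
$$\delta_*-d(e,e')=\langle\psi(e),\psi(e')\rangle+\langle p^*,\psi(e)\rangle+\langle p^*,\psi(e')\rangle.$$
A path decomposes into cycles, which have nonnegative cost, and fewer than $|\mathcal V|$ other edges. Hence any two paths satisfy
$$\langle Z,Z'\rangle\le\delta_*-d(\gamma,\gamma')+C/n. \tag{12}$$

The next lemma is the main step. The random path in it need not be Markov or stationary.

**Lemma 9.** *Let $\epsilon$ be small and let $\kappa>0$. Suppose that, for infinitely many $n$, we have a random path of length $n$ and an integer $k=(\kappa+o(1))n$ such that two independent copies of the path satisfy*
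$$\mathbb E\langle Z,Z'\rangle^{2k}\le(4\epsilon)^{2k}. \tag{13}$$
*Suppose also that the expected edge frequencies converge to a flow $\mu$. Then*
$$\kappa\le\frac{C\epsilon^2}{1+K(\mu^{(\epsilon)})}.$$

*Proof.* Put $U=\epsilon^2/\kappa$. For $j=1,2,4,\ldots$, divide $\{1,\ldots,n\}$ into consecutive intervals of length $j\ell$, the last possibly shorter. Split each interval into its residue classes modulo $\ell$. This gives at most $n/j+\ell$ *cells*, each of size at most $j$.

Let $\Pi_j$ be the orthogonal projection that averages a sequence over each cell. The partitions are nested, and $\Pi_1$ is the identity. On vector sequences, $\Pi_j$ has rank at most $m(n/j+\ell)$. So Lemma 17(iii) in the Appendix gives
$$\mathbb E\|\Pi_jZ\|^2\le\sigma_j^2+o(1),\qquad\text{where }\sigma_j^2\triangleq7\sqrt{\epsilon^2+mU/j}. \tag{14}$$
Taking $j=1$ and using (3), we see that $U\ge c$ when $\epsilon$ is small.

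Let $\mu'=\mu^{(\epsilon)}$, and note that $\mu\le2\mu'$. Fix a cut $B$ and write $a=\pi_{\mu'}(B)$ and $b=b_{\mu'}(B)$. Both are at least $c\epsilon$. Consider the binary sequence $g_i=\mathbf 1_B(e_i^-)$. It satisfies
$$\mathbb E\|g\|^2\le2a+o(1),\qquad\mathbb E\,\frac1n\sum_ig_iZ_i\to\psi_\mu(B).$$

Take a tracking that attains $b$. If $g_i\ne g_{i+\ell}$, then $e_{i+t}$ breaks step $t$ for some $0\le t<\ell$. So the expected number of such indices $i$ is at most $(2b+o(1))n$.

A cell of $\Pi_{2j}$ on which $g$ is not constant contains such an index. It contributes at most $j/2$ to $n\|g-\Pi_{2j}g\|^2$. Therefore
$$\mathbb E\|(\Pi_j-\Pi_{2j})g\|^2\le\mathbb E\|g-\Pi_{2j}g\|^2\le jb+o(1). \tag{15}$$

By (5), there is a power of two $T\ge1$ with $a/b<T\le2a/b$. Write
$$g=\Pi_Tg+\sum_{j<T}(\Pi_j-\Pi_{2j})g,$$
where $j$ runs over powers of two. If $f$ lies in the range of $\Pi_j$, then $\|\frac1n\sum_if_iZ_i\|\le\|f\|\,\|\Pi_jZ\|$. Combining this with (14), (15) and Cauchy–Schwarz, and letting $n\to\infty$, we obtain
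$$\|\psi_\mu(B)\|\le\sigma_T\sqrt{2a}+\sum_{j<T}\sigma_j\sqrt{jb}.$$

Since $\sigma_j\le(T/j)^{1/4}\sigma_T$, the sum is at most $6\sigma_T\sqrt{Tb}$. So $\|\psi_\mu(B)\|\le7\sigma_T\sqrt{2a}$. Also $\|\psi_{\mu'}(B)\|\le\|\psi_\mu(B)\|+\sqrt2\epsilon$. Hence
$$\frac{\|\psi_{\mu'}(B)\|^4}{ab}\le C\,\frac{a^2(\epsilon^2+Ub/a)+\epsilon^4}{ab}\le C(\epsilon+U).$$
As $B$ was arbitrary and $U\ge c$, we conclude that $1+K(\mu')\le CU$. ∎

**Lemma 10.** *If $\epsilon$ is small and $\mu$ has strongly connected support, then*
$$I_\mu(\delta_*-\epsilon)\le\frac{C\epsilon^2}{1+K(\mu^{(\epsilon)})}.$$

*Proof.* We may assume that $I=I_\mu(\delta_*-\epsilon)>0$. Since $I_\mu$ is convex and $I_\mu(\delta_*)=0$, we have $I_\mu(\delta_*-t\epsilon)\ge tI$ for $1\le t\le\delta_*/\epsilon$.

Draw $\gamma,\gamma'$ independently and uniformly from $\mathcal T_n(\mu)$, and let $q=2k+1$ be the largest odd integer not exceeding $nI$. Split according to the integer part $t$ of $(\delta_*-d(\gamma,\gamma'))/\epsilon$. Writing $x_+=\max(x,0)$, we get from (4) and (12) that, for large $n$,
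$$\mathbb E\langle Z,Z'\rangle_+^{q}\le(2\epsilon)^q\Big(1+\sum_{1\le t\le\delta_*/\epsilon}(1+t/2)^q\exp(-ntI+o(n))\Big)\le2(2\epsilon)^q.$$
The last step uses $(1+t/2)^q\le\exp(ntI/2)$. Lemma 17(i) gives (13), and Lemma 9 applies with $\kappa=I/2$. ∎

*Proof of Proposition 6.* If $I_\mu(\delta_*-\epsilon)>0$, then $\bar\delta(\mu)>\delta_*-\epsilon$. By (1), $1+K(\mu^{(\epsilon)})\ge W(2\epsilon)$. So Lemma 10 gives the bound on $R_{\rm MR}$.

Next, suppose that $\rho=R(\delta_*-\epsilon)>0$. Take codes of length $sn$, relative distance at least $\delta_*-\epsilon-o(1)$ and size $M=\exp((s\rho+o(1))n)$. Choose one path for each codeword, and let $\gamma$ be uniform among these paths. Along a subsequence, the expected edge frequencies converge to a flow $\mu$. Plotkin's averaging argument gives
$$\delta_*-\epsilon-o(1)\le\mathbb E\,d(\gamma,\gamma')=1-\frac1n\sum_i\|\mathbb E\phi(e_i)\|^2\le\bar\delta(\mu)+o(1). \tag{16}$$
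So again $1+K(\mu^{(\epsilon)})\ge W(2\epsilon)$.

Let $q=2k+1$ be the largest odd integer with $\epsilon^q\ge1/M$. By (12), distinct codewords satisfy $\langle Z,Z'\rangle\le2\epsilon$ for large $n$. Since $\|Z\|^2\le2$,
$$\mathbb E\langle Z,Z'\rangle_+^q\le(2\epsilon)^q+2^q/M\le2(2\epsilon)^q.$$
Lemma 17(i) gives (13). Lemma 9 with $\kappa=s\rho/(2\log(1/\epsilon))$ completes the proof. ∎

**Remark 11.** The bounds on $R$ extend to any presentation of a system of positive capacity. Pass to a power of $\mathcal G$ whose nontrivial irreducible components are primitive. This trims $O(1)$ symbols from each word, which is absorbed by doubling $\epsilon$. Let $\delta_*$ be the largest threshold of a component, and let $\alpha$ be the least exponent among the components attaining it. The lower bound follows by coding within one component.

For the upper bound, keep a $1/\mathrm{poly}(n)$ fraction of the code whose paths visit the same components during the same intervals. Define $Z$ on each interval using the $\psi$ of its component, and set it to zero at the $O(1)$ other positions. Then (12), and hence (13), still hold.

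The longest interval has length at least $n/N$, where $N=|\mathcal V|+1$. By Lemma 17(ii), the restriction to it satisfies (13) with $N\epsilon$ in place of $\epsilon$. Applying (16) interval by interval shows that its limiting flow has $\bar\delta\ge\delta_*-N\epsilon$. So its component attains $\delta_*$ when $\epsilon$ is small, and Lemma 9 gives the upper bound.

## VI. Evaluating the Exponent

Let $\mathcal E_0$ be the set of edges used by optimal flows, and let $\mathcal E_1\supseteq\mathcal E_0$ be the set of edges used by flows of cost zero. A cut is *$\mathcal E_i$-sealed* if it has a tracking that no edge of $\mathcal E_i$ breaks. We call $\mathcal E_i$ *balanced* if some optimal flow $\mu_*$ has $\psi_{\mu_*}(B)=0$ for every $\mathcal E_i$-sealed cut $B$. If $\mathcal E_0$ is balanced, then so is $\mathcal E_1$.

**Theorem 12.** *Under the assumptions of Theorem 1, the following hold.*

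1. *If $\mathcal E_1$ is not balanced, then $\alpha=3$.*
2. *If $\mathcal E_1$ is balanced and $\mathcal E_0$ is not, then $\alpha=5/2$.*
3. *If $\mathcal E_0$ is balanced, then $\alpha\le9/4$.*

*Proof.* We use Hoffman's bound [21]: if an affine map $f$ vanishes somewhere on a polytope, then each point $x$ of the polytope is within $O(\|f(x)\|)$ of a zero of $f$ in the polytope. Together with (2), it shows that every flow feasible in (7) satisfies
$$\mu(\mathcal E\setminus\mathcal E_1)\le C\epsilon,\qquad\mu(\mathcal E\setminus\mathcal E_0)\le C\sqrt\epsilon.$$

Suppose that $\mathcal E_i$ is not balanced. By compactness, for small $\epsilon$ every feasible flow has an $\mathcal E_i$-sealed cut with $\|\psi_\mu(B)\|\ge c$. This cut has $b_\mu(B)\le\ell\,\mu(\mathcal E\setminus\mathcal E_i)$. Hence $\alpha\ge3$ if $i=1$, and $\alpha\ge5/2$ if $i=0$.

Suppose instead that $\mathcal E_i$ is balanced, with witness $\mu_*$. By averaging, there is a flow $\nu_i$ with support $\mathcal E_i$ that is optimal if $i=0$ and has cost zero if $i=1$. Let
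$$\mu=(1-\theta-\epsilon)\mu_*+\theta\nu_i+\epsilon\nu,$$
where $\theta=\epsilon^{1/2}$ if $i=1$ and $\theta=\epsilon^{1/4}$ if $i=0$. By (2), $\bar\delta(\mu)\ge\delta_*-C\epsilon$.

A cut that is not sealed has leakage at least $c\theta$, so its ratio is at most $C/\theta$. A sealed cut has bias $O(\theta)$, so by (5) its ratio is at most $C\theta^3/\epsilon\le C/\theta$. Thus $W(C\epsilon)=O(1/\theta)$. This gives $\alpha\le5/2$ if $i=1$, and $\alpha\le9/4$ if $i=0$. ∎

**Example 13.** The value $9/4$ is attained. Take $s=3$, states $1,2,3,4$, and the following edges:

- a cycle $1\to2\to3\to1$ labelled $100,010,001$;
- a loop at $1$ labelled $100$, with flow $\theta$;
- two loops at $4$ labelled $010$ and $001$, with total flow $\tau$;
- edges $1\to4$ and $4\to1$ labelled $000$, with total flow $\eta$.

If $1/3+u_i$ is the frequency of ones in position $i$, then $\bar\delta=\frac49-\frac29\eta-\frac23\sum u_i^2$. So $\delta_*=4/9$, and $\mathcal E_0$ consists of the edges not labelled $000$. The $\mathcal E_0$-sealed cuts are $\{1,2,3\}$ and $\{4\}$. The flow on the 3-cycle shows that $\mathcal E_0$ is balanced, so $\alpha\le9/4$.

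Conversely, a feasible flow has $\eta=O(\epsilon)$ and $2\theta-\tau=2u_1-u_2-u_3=O(\sqrt\epsilon)$. No edge leaving state $4$ has a one in the first position, so the cut $\{4\}$ has ratio at least $c\tau^3/\epsilon$. This is at least $c\epsilon^{-1/4}$ if $\tau\ge\epsilon^{1/4}$. Otherwise, the flow off the 3-cycle is $O(\epsilon^{1/4})$, and the cut $\{2\}$ has ratio at least $c\epsilon^{-1/4}$. Hence $\alpha=9/4$. ∎

Infinitely many exponents occur even for binary labels and $s=1$.

**Theorem 14.** *For $r\ge1$, let $\mathcal G_r$ consist of cycles $\Gamma_0,\ldots,\Gamma_r$ that share only their initial state $o$. Here $\Gamma_0$ is a loop labelled $0$, and for $j\ge1$ the cycle $\Gamma_j$ has length $2^j$ and label $0^{2^{j-1}}1^{2^{j-1}}$. Then $\delta_*=1/2$ and*
$$\alpha=2+\frac{3}{2(4^r-1)}.$$

*Proof.* A flow puts some weight $x_j$ on each edge of $\Gamma_j$, and $\bar\delta=(1-x_0^2)/2$. So $\delta_*=1/2$, and $\psi$ takes opposite values on the two labels. The *position* of a state is the number of steps from $o$ to it along its cycle. Let $X_j=x_0+\cdots+x_j$ and $N_j=(4^j-1)/3$.

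We first bound $W$ from below. Fix $1\le j\le r$. Let $B_i$ consist of the states on $\Gamma_j,\ldots,\Gamma_r$ whose position is congruent to $i$ modulo $2^j$, and let $B=B_0$. Only edges of $\Gamma_0,\ldots,\Gamma_{j-1}$ break this tracking, so $b_\mu(B)\le CX_{j-1}$.

For $h>j$, the contributions of $\Gamma_h$ to $\psi_\mu(B)$ cancel. For $h\le j$, only the first edge of $\Gamma_h$ contributes, and its label is $0$. Therefore
$$X_j^4\le CK(\mu)X_{j-1}. \tag{17}$$
Starting from $X_r\ge c$ and iterating, we get $x_0\ge cK(\mu)^{-N_r}$. Feasible flows have $x_0\le\sqrt{2\epsilon}$, so $W(\epsilon)\ge c\epsilon^{-1/(2N_r)}$.

For the reverse inequality, let $t=\epsilon^{1/(2N_r)}$ and take $x_j$ proportional to $t^{N_{r-j}}$. This flow is feasible, and $x_{j+1}^4/x_j=\Theta(1/t)$. Given a cut $B$ and an optimal tracking, let $j$ be the largest index such that an edge of $\Gamma_j$ breaks a step. Then $b_\mu(B)\ge x_j$. If $j=r$, the ratio of $B$ is $O(1)$.

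If $j<r$, extend the tracking periodically and put $J=\{i\in\mathbb Z:o\in B_i\}$. Since $\Gamma_{j+1}$ breaks no step, $J+2^{j+1}=J$. For $h>j$, the state in position $a$ on $\Gamma_h$ belongs to $B$ exactly when $-a\in J$. There are two cases.

- If $J=\emptyset$, then $\pi_\mu(B)\le Cx_j$, and the ratio is $O(1)$ by (5).
- Otherwise $\pi_\mu(B)\ge x_r\ge c$. The contributions of $\Gamma_h$ to the bias cancel for $h\ge j+2$, so the ratio is at most $Cx_{j+1}^4/x_j$.

Hence $W(\epsilon)\le C/t$, as required. ∎

**Remark 15.** Prescribing only the weight can lose a power of $\epsilon$. Consider $\mathcal G_2$, a lossless presentation of the concatenations of $0$, $01$ and $0011$. Here $\alpha=21/10$.

The weight-based bound of [5] is at most $\sup_\omega I_{\mu_\omega}(\delta)$, where $\mu_\omega$ has maximum entropy among flows whose frequency of ones is $\omega$. At $\delta=1/2-\epsilon$, only flows with $x_0\le\sqrt{2\epsilon}$ contribute. As $\epsilon\to0$, these converge to the unique maximum-entropy flow on $\Gamma_1\cup\Gamma_2$, which has $x_1>0$. So (17) with $j=1$ gives $K(\mu_\omega^{(\epsilon)})\ge c\epsilon^{-1/2}$. By Lemma 10, the weight-based bound is $O(\epsilon^{5/2})$.

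## VII. Specific Constrained Systems

For binary labels and $s=1$, the *density* of a flow is its frequency $\omega$ of ones, and $\bar\delta=2\omega(1-\omega)$. The densities of flows fill an interval $[\omega_-,\omega_+]$.

**Corollary 16.** *Under the assumptions of Theorem 1, let $\Sigma=\{0,1\}$ and $s=1$.*

1. *If $\omega_-<1/2<\omega_+$, then $\delta_*=1/2$ and $\alpha=2$.*
2. *Otherwise, let $\omega_0$ be the endpoint nearest to $1/2$, so that $\delta_*=2\omega_0(1-\omega_0)$. If $\mathcal E_0$ is a union of vertex-disjoint simple cycles, then $\alpha=5/2$ when $\omega_0=1/2$, and $\alpha=3$ when $\omega_0\ne1/2$.*

*Proof.* In the first case, some positive flow has density $1/2$, so $W$ is bounded.

In the second case, take any optimal flow and a state $u$ that it visits. Tracking $u$ around its cycle shows that $\{u\}$ is $\mathcal E_0$-sealed, and its bias is nonzero by (3). So $\mathcal E_0$ is not balanced.

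A flow of density $\omega$ has cost $(2\omega_0-1)(\omega-\omega_0)$. If $\omega_0\ne1/2$, then $\mathcal E_1=\mathcal E_0$. If $\omega_0=1/2$, then $\mathcal E_1=\mathcal E$, which seals no cut and is therefore balanced. Now apply Theorem 12. ∎

### A. $(L,w)$-Sliding Window Constrained Codes

Let $1\le w<L$, and require every $L$ consecutive bits to have weight at least $w$. Take as edges the $L$-bit words of weight at least $w$. Each goes from its $(L-1)$-bit prefix to its $(L-1)$-bit suffix and is labelled by its last bit. Every state communicates with the all-ones state, which has a loop, so the graph is primitive.

The density of a flow is its mean edge weight divided by $L$, and it ranges over $[w/L,1]$. The minimum is attained exactly by flows on the edges of weight $w$, and these edges form vertex-disjoint cycles. So Corollary 16 applies.

### B. $(d,k)$-Runlength Limited Codes

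Let $0\le d<k\le\infty$. For finite $k$, the simple cycles of the standard presentation are labelled $0^j1$ with $d\le j\le k$. For $k=\infty$, they are labelled $0^d1$ and $0$. The graph is primitive, the densities fill $[1/(k+1),1/(d+1)]$, and each endpoint is attained by exactly one simple cycle. Again Corollary 16 applies.

As an illustration, the $(3,7)$ constraint has $\delta_*=3/8$ and $\alpha=3$. The GV-MR values tabulated in [5] at $\delta=0.15,0.2,0.25$ are $0.095,0.048,0.018$. Dividing them by $(3/8-\delta)^3$ gives $8.3,9.0,9.2$, in line with the cubic law.

### C. $(L,w)$-Subblock Energy Constrained Codes

Let $1\le w<L$, and require weight at least $w$ only in each of the disjoint subblocks of length $L$. The presentation has a single state, so $W=1$ and $\alpha=2$. By concavity and symmetry, $\delta_*=2\omega(1-\omega)$ with $\omega=\max(1/2,w/L)$.

Thus the subblock and sliding window constraints have the same threshold, but different exponents whenever $2w\ge L$. The following table summarizes this section.

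| System | Parameters | $\delta_*$ | $\alpha$ |
|---|---|---|---|
| Sliding window | $2w<L$ | $1/2$ | $2$ |
| Sliding window | $2w=L$ | $1/2$ | $5/2$ |
| Sliding window | $2w>L$ | $2w(L-w)/L^2$ | $3$ |
| Runlength | $d=0$, $k\ge2$ | $1/2$ | $2$ |
| Runlength | $d=1$, or $(d,k)=(0,1)$ | $1/2$ | $5/2$ |
| Runlength | $d\ge2$ | $2d/(d+1)^2$ | $3$ |
| Subblock | $2w\le L$ | $1/2$ | $2$ |
| Subblock | $2w>L$ | $2w(L-w)/L^2$ | $2$ |

## Appendix: Moments of Inner Products

The following lemma uses the tensor-power method of Welch [14] and Sidelnikov [15]; see also Alon [16]. We need a form that bounds the energy in every subspace.

**Lemma 17.** *Let $Z,Z'$ be independent, identically distributed, finitely supported random vectors in a Euclidean space. Let $k\ge1$ and $\tau>0$, and let $\Pi$ be an orthogonal projection of rank at most $N$.*

*(i) If $\mathbb E\langle Z,Z'\rangle_+^{2k+1}\le2\tau^{2k+1}$, then $\mathbb E\langle Z,Z'\rangle^{2k}\le(2\tau)^{2k}$.*

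*(ii) $\mathbb E\langle\Pi Z,\Pi Z'\rangle^{2k}\le\mathbb E\langle Z,Z'\rangle^{2k}$.*

*(iii) $\mathbb E\|\Pi Z\|^2\le\sqrt{3(1+N/k)}\,\big(\mathbb E\langle Z,Z'\rangle^{2k}\big)^{1/(2k)}$.*

*Proof.* Let $Y=\langle Z,Z'\rangle$. For every $q\ge1$,
$$\mathbb EY^q=\|\mathbb EZ^{\otimes q}\|^2\ge0. \tag{18}$$

For $q=2k+1$, this gives $\mathbb E|Y|^q=2\mathbb EY_+^q-\mathbb EY^q\le4\tau^q\le(2\tau)^q$. Part (i) follows because $L^q$ norms increase with $q$.

Part (ii) follows from (18), since $\Pi^{\otimes2k}$ is an orthogonal projection.

For (iii), the vector $X=(\Pi Z)^{\otimes k}$ lies in a space of symmetric tensors of dimension at most $\binom{N+k-1}{k}\le(3(1+N/k))^k$. This bounds the rank of the positive semidefinite matrix $M=\mathbb EXX^{\mathsf T}$. By Jensen's inequality and Cauchy–Schwarz,
$$\big(\mathbb E\|\Pi Z\|^2\big)^{2k}\le(\operatorname{tr}M)^2\le\operatorname{rank}(M)\operatorname{tr}(M^2)=\operatorname{rank}(M)\,\mathbb E\langle\Pi Z,\Pi Z'\rangle^{2k}.$$
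Apply (ii) and take $2k$-th roots. ∎

## References

[1] B. H. Marcus, R. M. Roth, and P. H. Siegel, *An Introduction to Coding for Constrained Systems*, lecture notes, 2001.

[2] V. D. Kolesnik and V. Y. Krachkovsky, "Generating functions and lower bounds on rates for limited error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[3] J. Gu and T. Fuja, "A generalized Gilbert–Varshamov bound derived via analysis of a code-search algorithm," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] B. H. Marcus and R. M. Roth, "Improved Gilbert–Varshamov bound for constrained systems," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[5] K. Goyal and H. M. Kiah, "Evaluating the Gilbert–Varshamov bound for constrained systems," arXiv:2402.18869, 2024.

[6] P. Mishra, S. Jaggi, N. Kashyap, and M. Langberg, "Error-correcting weakly constrained codes: Constructions and achievable rates," arXiv:2605.09113, 2026.

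[7] K. A. S. Abdel-Ghaffar and J. H. Weber, "Bounds and constructions for runlength-limited error-control block codes," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[8] D. Cullina and N. Kiyavash, "Generalized sphere-packing bounds on the size of codes for combinatorial channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] V. A. Rameshwar and N. Kashyap, "Estimating the sizes of binary error-correcting constrained codes," arXiv:2301.05098, 2023.

[10] R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, "New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[11] A. Barg, "Comments on the recent improvements of the MRRW bounds," arXiv:2609.01860, 2026.

[12] A. Salmon, "The rate of the Delsarte bound for binary codes and spheres," arXiv:2610.21263, 2026.

[13] N. Merhav, "On zero-rate error exponents of finite-state channels with input-dependent states," arXiv:1406.7092, 2014.

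[14] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[15] V. M. Sidelnikov, "New bounds for densest packing of spheres in $n$-dimensional Euclidean space," *Math. USSR Sbornik*, vol. 24, 1974.

[16] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

[17] J. A. Fill, "Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process," *Ann. Appl. Probab.*, vol. 1, 1991.

[18] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, vol. 20, 2015.

[19] G. F. Lawler and A. D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality," *Trans. Amer. Math. Soc.*, vol. 309, 1988.

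[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[21] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[22] L. D. Davisson, G. Longo, and A. Sgarro, "The error exponent for the noiseless encoding of finite ergodic Markov sources," *IEEE Trans. Inf. Theory*, vol. 27, 1981.
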